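\documentclass[oneside,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{On the optimal compression of real valued fingerprints\\
for the Tanimoto kernel and the $L_1$ norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long fingerprints are usually folded into short vectors before the Tanimoto
kernel is evaluated. This paper determines how much any such compression has
to distort the data. Let $n$ real vectors with at most $s$ nonzero components
be mapped into $\R^k$. Up to a factor $O(\log k)$, the least possible
worst-case distortion of the Tanimoto distance, or of the $L_1$ distance, is
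$\min\{\sqrt{s/k},\sqrt{\log n}\}$ whenever $s\ge k\ge C\log^2n$. If also
$\log n\ge (s/k)\log^2k$, it is $\sqrt{s/k}$ up to an absolute constant.
The value $\sqrt{s/k}$ is attained by folding with random signs, and in the
latter range no nonlinear, data dependent map does better. Thus distortion $D$
requires dimension $\Theta(s/D^2)$, where the Brinkman--Charikar theorem gives
$s^{\Omega(1/D^2)}$. The lower bound follows from a Poincar\'e inequality on
the cells of a hyperplane arrangement, and it holds even if only the average
distance has to be retained. Finally, for maps that must be stable on unseen
inputs, the sharp bound is extended to values of $s$ polynomial in $n$.
\end{abstract}

\section{Introduction}

In chemoinformatics and in information retrieval an object is often described
by a fingerprint, a sparse vector indexed by a very large set of possible
substructures. The standard way to compare two fingerprints is the Tanimoto
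kernel, or Jaccard index. Szedmak and Bach \cite{SB} extended this kernel to
arbitrary real valued vectors and functions, and expressed it through the
$L_1$ norm. In applications the fingerprints are shortened before they are
stored, for example by folding \cite{RH} or by min-wise hashing \cite{Broder}.
Once real and negative values are allowed there are many more ways to do
this. One can ask whether a well chosen, possibly learned, representation
could be far shorter than a folded one.

The formula of \cite{SB} ties this question to dimension reduction in $L_1$.
For the Euclidean norm the problem is settled by the Johnson--Lindenstrauss
lemma \cite{JL} and its sharp forms \cite{LarsenNelson,Jain}. For $L_p$ with
$1<p<\infty$ a subpolynomial dimension suffices \cite{OpenAI}. In $L_1$,
Charikar and Sahai \cite{CS} showed that a \emph{linear} map from $\ell_1^s$
to $\ell_1^k$ can be forced to have distortion $\Omega(\sqrt{s/k})$, see also
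\cite{LMN}. For arbitrary maps this bound follows from Enflo's theorem
\cite{Enflo} if the sample is the whole cube. That example has $2^s$ points,
so it says nothing about the case $k\ge\log_2 n$. There the basic result is due
to Brinkman and Charikar \cite{BC}, with further proofs and extensions in
\cite{LeeNaor,LMN,NPS}: distortion $D$ may require dimension
$n^{\Omega(1/D^2)}$. For vectors of length $s$ it gives
$k\ge s^{\Omega(1/D^2)}$. This leaves room for a nonlinear map to reduce the
length to a small power of $s$ with constant distortion. Nearly linear lower
bounds are known for distortion close to $1$ \cite{ACNN}.

The purpose of this paper is to show that there is no such map. We prove the
bound of Charikar and Sahai for \emph{all} maps, on a sample of only
$\exp(O(D^2\log^2k))$ binary fingerprints, and we match it with a folding
that does not look at the data. The hard sample is formed by the sign patterns
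of random hyperplanes, that is, by the fingerprints of \cite{Charikar}.

\subsection{Notations}

The letters $c,C,D_0$ denote positive absolute constants, and $c,C$ may change
from one statement to another. Logarithms are natural, and $n\ge3$. We write
$\|\cdot\|$ for the norm of $\ell_1$ or $L_1(\mu)$, and $|\cdot|$ for the
Euclidean norm, the absolute value, or the size of a set. A vector is
\emph{$s$-sparse} if at most $s$ of its components are nonzero. Its index set
is arbitrary, so every vector of $\R^s$ is $s$-sparse. The symbols $g,g'$
stand for independent standard Gaussian vectors in $\R^m$, except when
$f,g$ denote a pair of functions.

\section{Distances on fingerprints}

For integrable real functions $f,g$ the Tanimoto kernel of \cite{SB} and the
corresponding distance are
\begin{equation}
\kappa(f,g)=\frac{\|f\|+\|g\|-\|f-g\|}{\|f\|+\|g\|+\|f-g\|},
\qquad \delta(f,g)=1-\kappa(f,g),
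\end{equation}
with $\kappa(0,0)=1$. By \cite{SB}, $\kappa$ is the Jaccard index of the
regions between the graphs and the horizontal axis. Hence $\delta$ is a metric
\cite{MS}.

Let $\mathcal X$ be a finite sample of $s$-sparse vectors. We look for a map
$\phi$ into $\R^k$ and a scale $\lambda>0$ such that
\begin{align}
\delta(\phi(x),\phi(y))&\ge\lambda\,\delta(x,y),\label{eq:lower}\\
\delta(\phi(x),\phi(y))&\le D\lambda\,\delta(x,y).\label{eq:upper}
\end{align}
The map may be nonlinear and may depend on the sample. Two cases are important.
\begin{itemize}
\item {\bf Maps fitted to the sample:} both inequalities are required for
$x,y\in\mathcal X$. The infimum of the values of $D$ that can be achieved for
every sample of size at most $n$ is denoted by $D(n,s,k)$.
\item {\bf Stable maps:} $\phi$ is defined on all $s$-sparse vectors, and
(\ref{eq:upper}) is required for all of them. Inequality (\ref{eq:lower}) is
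still required only on $\mathcal X$. Thus an unseen fingerprint cannot be
moved far from its neighbors. The corresponding infimum is denoted by
$D^*(n,s,k)$.
\end{itemize}

\section{Main results}

This section collects the results. The proofs are given in
Sections~\ref{sec:background}--\ref{sec:lower}.

\subsection{Maps fitted to the sample}

\begin{theorem}\label{th:main}
If $s\ge k\ge C\log^2n$, then
\begin{equation}
c\,\min\left\{\sqrt{\frac sk},\ \frac{\sqrt{\log n}}{\log(ek)}\right\}
\ \le\ D(n,s,k)\ \le\
C\,\min\left\{\sqrt{\frac sk},\ \sqrt{\log n}\right\}.
\end{equation}
In particular $D(n,s,k)=\Theta(\sqrt{s/k})$ when $\log n\ge(s/k)\log^2k$.
\end{theorem}

Real values are needed for the upper bound. A nonzero Tanimoto distance in
$\{0,1\}^k$ lies between $1/k$ and $1$, while sets of size $s$ can have
distances $2/(s+1)$ and $1$. Therefore a binary output can be forced to have
distortion at least $(s+1)/(2k)$, the square of the optimal order
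$\sqrt{s/k}$.

\subsection{Stable maps}

\begin{theorem}\label{th:stable}
If $s\ge k\ge C\log^2n$, then
\begin{equation}
c\,\min\left\{\sqrt{\frac sk},\
\sqrt{\frac{\log n}{\log(ek)\,\log(e\log n)}}\right\}
\ \le\ D^*(n,s,k)\ \le\ C\sqrt{\frac sk}.
\end{equation}
\end{theorem}

The proofs give more in three respects.
\begin{itemize}
\item Both theorems remain true if $\delta$ is replaced by the $L_1$ distance
on both sides of (\ref{eq:lower}) and (\ref{eq:upper}).
\item The lower bounds hold for all $s\ge k\ge1$, and $\R^k$ can be replaced by
any $k$-dimensional linear space of integrable functions. The hard samples
can be taken in $\R^s$, or as binary vectors of length at most $2s$.
\item The lower bound of Theorem~\ref{th:main} uses (\ref{eq:lower}) only on
average, for two independent points drawn from a fixed distribution on the
sample.
\end{itemize}

\begin{corollary}\label{cor:dimension}
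Let $D\ge D_0$ and $s\ge D^2\log^2n$. The least dimension in which every
sample of $n$ $s$-sparse vectors can be represented with distortion $D$ is
$\Theta(s/D^2)$
\begin{itemize}
\item for maps fitted to the sample, if $s\le\exp(c\sqrt{\log n}/D)$;
\item for stable maps, if $s\le n^{c/(D^2\log D)}$.
\end{itemize}
This holds for the Tanimoto distance and for the $L_1$ distance.
\end{corollary}

Two questions are not settled here. The factor $\log k$ in
Theorem~\ref{th:main} remains when $s/k$ is large. We also do not determine
the optimal dimension as a function of $n$ and $D$ alone. For unrestricted $s$
the bound of \cite{BC} is stronger than Theorem~\ref{th:main}, although it
needs (\ref{eq:lower}) on many scales.

\section{Background}\label{sec:background}

We first relate $\delta$ to the $L_1$ norm. Let $\|f\|\ge\|g\|$ and $f\ne0$.
The denominator of $\kappa$ lies between $2\|f\|$ and $4\|f\|$, and the
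numerator is at most $2\|g\|$. Consequently
\begin{equation}\label{eq:compare}
\frac{\|f-g\|}{2\|f\|}\le\delta(f,g)\le\frac{\|f-g\|}{\|f\|},
\qquad \kappa(f,g)\le\frac{\|g\|}{\|f\|}.
\end{equation}
One extra coordinate allows us to pass between the two distances in either
direction.

\begin{proposition}\label{pr:toT}
Let $A$ be a map from a subset of $L_1$ containing $0$ into $\ell_1^d$, with
$A(0)=0$ and $\|A(x)-A(y)\|\le2\|x-y\|$. Put $\phi(x)=(A(x),\|x\|)$. Then
$\delta(\phi(x),\phi(y))\le6\,\delta(x,y)$ for all $x,y$ in the domain. If a
pair satisfies $\|A(x)-A(y)\|\ge\alpha\|x-y\|$, then
$\delta(\phi(x),\phi(y))\ge\frac\alpha6\,\delta(x,y)$.
\end{proposition}

\begin{proof}
We have $\|x\|\le\|\phi(x)\|\le3\|x\|$ and
$\|A(x)-A(y)\|\le\|\phi(x)-\phi(y)\|\le3\|x-y\|$. Substitute these into
(\ref{eq:compare}).
\end{proof}

\begin{proposition}\label{pr:fromT}
For $f\ne0$ let $\Psi(f)=(f/\|f\|,\log\|f\|)\in L_1(\mu)\oplus_1\R$. Then
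$\delta(f,g)\le\|\Psi(f)-\Psi(g)\|$. If $\delta(f,g)\le1/2$, then
$\|\Psi(f)-\Psi(g)\|\le6\,\delta(f,g)$.
\end{proposition}

\begin{proof}
Let $t=\|g\|/\|f\|\le1$ and $\beta=\bigl\|f/\|f\|-g/\|g\|\bigr\|$. By the
triangle inequality, $\beta$ and $\|f-g\|/\|f\|$ differ by at most $1-t$. So
(\ref{eq:compare}) gives $\delta\le\beta+1-t\le\beta+\log(1/t)$, which is the
first claim. Since $1-t\le\|f-g\|/\|f\|$, it also gives $\beta\le4\delta$.
Finally $\log(1/t)\le-\log(1-\delta)\le2\delta$ when $\delta\le1/2$.
\end{proof}

Besides elementary probabilistic inequalities we rely on the following results.
\begin{itemize}
\item {\bf Euclidean embedding.} Every $n$-point subset of $L_1$ embeds into
Hilbert space with distortion $O(\sqrt{\log n})$ \cite{CNR}. Every $n$-point
subset of Hilbert space embeds into $\ell_1^{O(\log n)}$ with distortion
$O(1)$ \cite{JL,FLM}.
\item {\bf John's theorem.} A $d$-dimensional normed space has a Euclidean norm
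$|\cdot|_*$ with $|y|_*\le\|y\|\le\sqrt d\,|y|_*$ \cite{John}.
\item {\bf Gaussian matrices.} The operator norm of an $m\times T$ standard
Gaussian matrix exceeds $\sqrt m+\sqrt T+t$ with probability at most
$e^{-t^2/2}$ \cite{DS}.
\item {\bf Haussler's packing bound.} If a subset of $\{-1,1\}^M$ has VC
dimension at most $m$ and pairwise Hamming distances at least
$\varepsilon M$, where $0<\varepsilon\le1$, then it has at most
$e(m+1)(2e/\varepsilon)^m$ elements \cite{Haussler}.
\end{itemize}

\section{Folding with signs}\label{sec:folding}

A \emph{signed folding} into $b$ buckets assigns to every index $i$,
independently, a uniform bucket $h(i)\in\{1,\dots,b\}$ and a uniform sign
$\epsilon_i$. It is the linear map
\[
(Su)_\ell=\sum_{h(i)=\ell}\epsilon_iu_i,\qquad \ell=1,\dots,b .
\]
This is the CountSketch of \cite{CCF}. Clearly $\|Su\|\le\|u\|$. We write
$u_H$ for the restriction of $u$ to an index set $H$.

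\begin{proposition}\label{pr:fold}
Let $u$ be finitely supported, $|H|\le r$ and $q=1+r/b$. Then
$\E\|Su\|\ge\|u_H\|/(14\sqrt q)$. Moreover $\|Su\|\ge\|u_H\|/(14\sqrt q)$ with
probability at least $1/24$.
\end{proposition}

\begin{proof}
Assume $u_H\ne0$. Call a bucket crowded if it holds more than $4q$ elements of
$H$. By Markov's inequality a given $i\in H$ is in a crowded bucket with
probability at most $1/4$. Hence, with probability at least $1/2$, the other
buckets hold at least half of $\|u_H\|$. On this event the Cauchy--Schwarz
inequality gives
\[
V:=\sum_{\ell=1}^b\Big(\sum_{h(i)=\ell}u_i^2\Big)^{1/2}
\ge\frac{\|u_H\|}{4\sqrt q}.
\]
For fixed $h$ we have $\E_\epsilon\|Su\|\ge V/\sqrt3$ by Khintchine's
inequality, and $\E_\epsilon\|Su\|^2\le V^2$ by Minkowski's inequality. By the
Paley--Zygmund inequality $\|Su\|\ge V/(2\sqrt3)$ with conditional probability
at least $1/12$. Both claims follow, since $8\sqrt3<14$.
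\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th:main} and
\ref{th:stable}]
Put $b=\lfloor k/2\rfloor$, $q=1+2s/b$ and $R=\lceil20000\log n\rceil$. Take
independent signed foldings $S_0,S_1,\dots,S_R$, where $S_0$ has $b$ buckets
and each of the others has $R$ buckets. Define
\[
Au=\big(S_0u,\ R^{-1}S_1u,\ \dots,\ R^{-1}S_Ru\big).
\]
Then $\|Au\|\le2\|u\|$ for every $u$, and $b+R^2+1\le k$ by the assumption on
$k$. We claim that for a fixed $2s$-sparse $u$ with $\|u\|=1$,
\begin{equation}\label{eq:foldclaim}
\mathbb P\Big(\|Au\|<\frac1{2400\sqrt q}\Big)\le n^{-3}.
\end{equation}
Let $r=\lceil qR\rceil$. Let $H$ index the $r$ components of $u$ that are
largest in absolute value, or the whole support if that is smaller.

Suppose first that $\|u_H\|\ge1/2$. As $1+r/R\le3q$,
Proposition~\ref{pr:fold} shows that each of $S_1,\dots,S_R$ satisfies
$\|S_tu\|\ge1/(49\sqrt q)$ with probability at least $1/24$. By the Chernoff
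bound at least $R/48$ of them do so, except with probability $e^{-R/192}$.
This gives (\ref{eq:foldclaim}).

Otherwise $v=u-u_H$ has $\|v\|>1/2$. Its components are at most $1/r$ in
absolute value, so $|v|^2\le1/r$. Fix the buckets and signs that $S_0$ assigns
to $H$. The vector $S_0v$ is symmetric, so the conditional mean of
$Z=\|S_0u_H+S_0v\|$ is at least $\E\|S_0v\|$. This is at least
$1/(28\sqrt q)$, by Proposition~\ref{pr:fold} applied to $v$ and its support.
Changing one pair $(h(i),\epsilon_i)$ with $i\notin H$ changes $Z$ by at most
$2|v_i|$. McDiarmid's bounded difference inequality yields
\[
\mathbb P\Big(Z<\frac1{56\sqrt q}\Big)
\le\exp\Big(-\frac{r}{2\cdot56^2q}\Big)\le e^{-R/6272}\le n^{-3}.
\]

This proves (\ref{eq:foldclaim}). Apply it to the normalized differences of
the sample. With probability at least $1-1/n$ the map $A$ has $L_1$ distortion
$O(\sqrt q)=O(\sqrt{s/k})$, and its upper estimate holds on all vectors.
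Proposition~\ref{pr:toT} turns $A$ into a stable map into $\R^k$ with Tanimoto
distortion of the same order.

For the bound $O(\sqrt{\log n})$ in Theorem~\ref{th:main}, apply the Euclidean
embedding to $\mathcal X\cup\{0\}$. Translate and scale the resulting map
into $\ell_1^{O(\log n)}$ so that it fixes $0$ and is $1$-Lipschitz, and use
Proposition~\ref{pr:toT} again.
\end{proof}

\section{Fingerprints from a hyperplane arrangement}\label{sec:arrangement}

Fix positive integers $k$ and $T$, and put
\begin{equation}
M=kT,\qquad m=\lceil8T\log(ek)\rceil\le9T\log(ek).
\end{equation}
The next statement is the usual upper restricted isometry estimate for
Gaussian matrices \cite{CT}. Its proof is included for completeness.

\begin{proposition}\label{pr:vectors}
There are pairwise nonparallel unit vectors $a_1,\dots,a_M\in\R^m$ such that
\begin{equation}\label{eq:rip}
\Big|\sum_{j=1}^Mw_ja_j\Big|\le6\Big(|w|+\frac{\|w\|}{\sqrt T}\Big)
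\qquad\text{for all }w\in\R^M.
\end{equation}
\end{proposition}

\begin{proof}
Take an $m\times M$ standard Gaussian matrix. It has at most $(ek)^T$
submatrices with $T$ columns. All of them have norm at most $3\sqrt m$, except
with probability $(ek)^Te^{-m/2}\le e^{-3}$. By the Chernoff bound for the
$\chi^2$ distribution, all columns have length at least $\sqrt m/2$, except
with probability $Me^{-m/4}\le e^{-2}$. Almost surely no two columns are
parallel. Choose a matrix with these three properties and normalize its
columns. Then $|\sum_jw_ja_j|\le6|w|$ for every $T$-sparse $w$.

For a general $w$, order the components by decreasing absolute value and split
them into consecutive blocks $B_1,B_2,\dots$ of size $T$. Then
$|w_{B_1}|\le|w|$ and $|w_{B_{i+1}}|\le\|w_{B_i}\|/\sqrt T$. Summing over the
blocks gives (\ref{eq:rip}).
\end{proof}

Let $H_j$ be the hyperplane orthogonal to $a_j$. To a point $z$ outside these
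hyperplanes we assign the fingerprint
\begin{equation}
x(z)=\big(\operatorname{sign}\langle a_j,z\rangle\big)_{j=1}^M\in\{-1,1\}^M,
\end{equation}
and $\mathcal X_{k,T}$ denotes the set of all these fingerprints. Replacing
$x$ by the set $\{(j,x_j):j\le M\}$ preserves the norms and the distances, so
the sample may also be viewed as a binary one.

The elements of $\mathcal X_{k,T}$ correspond to the cells of the arrangement.
There are at most $\sum_{i\le m}\binom Mi$ cells. This is at most $(eM/m)^m$
if $m\le M$, and at most $2^m$ otherwise. Since $m\ge T$, in both cases
\begin{equation}\label{eq:size}
\log|\mathcal X_{k,T}|\le m\log(ek)\le9T\log^2(ek).
\end{equation}
If two fingerprints differ in $\ell$ components, then their Tanimoto distance
is $2\ell/(M+\ell)$. Each component of $x(g)$ differs from that of $x(g')$
with probability $1/2$. Therefore
\begin{equation}\label{eq:source}
\frac \ell M\le\delta(x,y)\le\frac{2\ell}M,
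\qquad \E\,\delta(x(g),x(g'))\ge\frac12 .
\end{equation}
We call $x,y\in\mathcal X_{k,T}$ \emph{adjacent} if $\ell=1$. The graph defined
in this way is connected, because a generic segment crosses the hyperplanes
one at a time.

\section{Smooth approximation and a Poincar\'e inequality}\label{sec:poincare}

The following inequality is the central step of the paper.

\begin{proposition}\label{pr:poincare}
Let $Y$ be a $d$-dimensional subspace of $L_1(\mu)$. Suppose that
$F:\mathcal X_{k,T}\to Y$ satisfies $\|F(x)-F(y)\|\le\eta$ for all adjacent
$x,y$. Then
\begin{equation}\label{eq:poincare}
\E\,\|F(x(g))-F(x(g'))\|\le
100\,\eta M\left(\sqrt{\frac dM}+\frac1{\sqrt T}\right).
\end{equation}
\end{proposition}

The triangle inequality alone gives a bound of order $\eta M$. To gain the last
factor we regard $F$ as a piecewise constant function on $\R^m$. Whatever $F$
is, it can jump only in the directions $a_j$. After smoothing, the gradient of
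a coordinate of $F$ is a combination of these directions, and by
(\ref{eq:rip}) such a combination is short unless a few of its terms dominate.
When $d$ is much smaller than $M$ there are too few coordinates for that.

The use of a Euclidean subspace of $\ell_1$ to make a nonlinear map behave
linearly goes back to the extension lower bound of \cite{JL}, and a related
obstruction for linear operators on $L_1$ appears in \cite{FJS}. Step 1 below
combines the Maurey--Pisier rotation argument \cite{Pisier} with the semigroup
method of Ledoux \cite{Ledoux}.

\begin{proof}
For $0\le\rho<1$ put $\sigma=\sqrt{1-\rho^2}$, and define the smoothing
operator
\[
U_\rho f(z)=\E f(\rho z+\sigma g').
\]
These operators satisfy $U_\rho U_{\rho'}=U_{\rho\rho'}$. Let
$\rho_i=\exp(-2^{-i})$ and $\sigma_i=\sqrt{1-\rho_i^2}$ for $i\ge0$. Since
$\sigma_i^2\le2^{1-i}$, we have
\begin{equation}\label{eq:sums}
\sum_{i\ge0}\sigma_i\le5,\qquad\sum_{i\ge0}\sqrt{\sigma_i}\le7.5 .
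\end{equation}

\medskip\noindent\emph{Step 1: a scalar inequality.}
We show that every bounded, almost everywhere continuous
$f:\R^m\to\R$ satisfies
\begin{equation}\label{eq:scalar}
\E|f(g)-\E f(g)|\le2\sum_{i\ge0}\sigma_i\,\E|\nabla U_{\rho_i}f(g)|.
\end{equation}
Let $\psi$ be smooth with bounded gradient, and let
$g_\theta=g\cos\theta+g'\sin\theta$. The vector $g_\theta$ and its derivative
in $\theta$ are independent standard Gaussian vectors. Integrating the
derivative of $\psi(g_\theta)$ over $0\le\theta\le\arccos\rho$ gives
\begin{equation}\label{eq:rotation}
\E|\psi(g)-U_\rho\psi(g)|\le\arccos(\rho)\,\E|\nabla\psi(g)|.
\end{equation}
For $i\ge1$ apply this to $\psi=U_{\rho_i}f$ and $\rho=\rho_i$. Then
$U_\rho\psi=U_{\rho_{i-1}}f$ and $\arccos\rho_i\le\frac\pi2\sigma_i$. For
$i=0$ apply it to $\psi=U_{\rho_0}f$ and $\rho=0$. Then $U_\rho\psi=\E f(g)$
and $\pi/2\le2\sigma_0$. The differences telescope, and $U_{\rho_i}f\to f$ in
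Gaussian $L_1$ by bounded convergence. This proves (\ref{eq:scalar}).

\medskip\noindent\emph{Step 2: the gradient of the smoothed map.}
Choose everywhere defined representatives for a basis of $Y$, so that the
elements of $Y$ can be evaluated, linearly, at each point $\omega$ of the
measure space. Put $f(z)=F(x(z))$ and $f_\omega(z)=f(z)(\omega)$.

Almost every $y\in H_j$ lies on no other hyperplane. At such a point let
$J_j(y)\in Y$ be the jump of $f$ in the direction $a_j$. The two cells at $y$
have adjacent fingerprints, so $\|J_j(y)\|\le\eta$. Let $p_\sigma$ be the
density of $\sigma g$, and let $\varphi_\sigma$ be the density of one of its
coordinates. Differentiate
$U_\rho f_\omega(z)=\int f_\omega(y)p_\sigma(y-\rho z)\,dy$ and apply the
divergence theorem on every cell. This gives
\begin{equation}\label{eq:gradient}
\nabla U_\rho f_\omega(z)=\sum_{j=1}^Mw_j(z)(\omega)\,a_j,\qquad
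w_j(z)=\rho\int_{H_j}J_j(y)\,p_\sigma(y-\rho z)\,dS(y)\in Y,
\end{equation}
where $dS$ is the surface measure. The integral of $p_\sigma(y-\rho z)$ over
$H_j$ equals $\varphi_\sigma(\rho\langle a_j,z\rangle)$. Hence
\[
\|w_j(z)\|\le\eta\,\varphi_\sigma(\rho\langle a_j,z\rangle).
\]
The mean of $\varphi_\sigma(\rho\langle a_j,g\rangle)$ is the density at $0$ of
a centered Gaussian variable of variance $\sigma^2+\rho^2=1$. Also
$\varphi_\sigma\le1/(\sigma\sqrt{2\pi})$. Therefore
\begin{equation}\label{eq:moments}
\E\|w_j(g)\|\le\frac\eta{\sqrt{2\pi}},\qquad
\E\|w_j(g)\|^2\le\frac{\eta^2}{2\pi\sigma}.
\end{equation}

\medskip\noindent\emph{Step 3: the role of the dimension.}
Let $y_1,\dots,y_M\in Y$, and let $\gamma_1,\dots,\gamma_M$ be independent
standard Gaussian variables. With the Euclidean norm of John's theorem,
\begin{equation}\label{eq:type}
\begin{aligned}
\int\Big(\sum_jy_j(\omega)^2\Big)^{1/2}d\mu(\omega)
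&=\sqrt{\frac\pi2}\;\E\Big\|\sum_j\gamma_jy_j\Big\|
\le\sqrt{\frac{\pi d}2}\Big(\sum_j|y_j|_*^2\Big)^{1/2}\\
&\le\sqrt{\frac{\pi d}2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.
\end{aligned}
\end{equation}
Apply (\ref{eq:rip}) to (\ref{eq:gradient}) for each $\omega$ and $z$, and
integrate. By (\ref{eq:type}), Jensen's inequality and (\ref{eq:moments}),
\begin{align*}
\int\E|\nabla U_\rho f_\omega(g)|\,d\mu(\omega)
&\le6\sqrt{\frac{\pi d}2}\Big(\sum_j\E\|w_j(g)\|^2\Big)^{1/2}
+\frac6{\sqrt T}\sum_j\E\|w_j(g)\|\\
&\le\eta M\left(3\sqrt{\frac d{\sigma M}}+\frac{2.4}{\sqrt T}\right).
\end{align*}
Now integrate (\ref{eq:scalar}), applied to $f_\omega$, over $\omega$, and use
(\ref{eq:sums}). We obtain
\[
\E\|f(g)-\E f(g)\|\le\eta M\left(45\sqrt{\frac dM}+\frac{24}{\sqrt T}\right).
\]
The left side of (\ref{eq:poincare}) is at most twice this quantity.
\end{proof}

\begin{corollary}\label{cor:poincareT}
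Let $\phi$ map $\mathcal X_{k,T}$ into a subspace of $L_1(\mu)$ of dimension at
most $k$. If $\delta(\phi(x),\phi(y))\le\eta$ for all adjacent $x,y$, then
\begin{equation}\label{eq:poincareT}
\E\,\delta\big(\phi(x(g)),\phi(x(g'))\big)\le\frac{1500\,\eta M}{\sqrt T}.
\end{equation}
The same holds with the $L_1$ distance in place of $\delta$.
\end{corollary}

\begin{proof}
For $d\le k+1$ the right side of (\ref{eq:poincare}) is at most
$250\,\eta M/\sqrt T$. This settles the case of the $L_1$ distance.

For $\delta$ we may assume $\eta\le1/2$, as otherwise the right side of
(\ref{eq:poincareT}) exceeds $1$. We have $\delta(0,f)=1$ for $f\ne0$, and the
adjacency graph is connected. So $\phi$ vanishes everywhere or nowhere. In the
first case there is nothing to prove. In the second case $F=\Psi\circ\phi$
takes its values in a subspace of dimension at most $k+1$ of the $L_1$ space
$L_1(\mu)\oplus_1\R$. By Proposition~\ref{pr:fromT} it moves adjacent points at
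most $6\eta$ apart, and $\delta(\phi(x),\phi(y))\le\|F(x)-F(y)\|$ for all
$x,y$. Apply Proposition~\ref{pr:poincare}.
\end{proof}

\section{The lower bounds}\label{sec:lower}

The arguments below use only (\ref{eq:source}),
Corollary~\ref{cor:poincareT} and the triangle inequality. The normalized
distance $\|x-y\|/(2M)$ also satisfies (\ref{eq:source}), so they apply to the
$L_1$ distance without change.

\subsection{Maps fitted to the sample}

\begin{proof}[Proof of the lower bound in Theorem \ref{th:main}]
Let $\phi$ satisfy (\ref{eq:lower}) and (\ref{eq:upper}) on
$\mathcal X_{k,T}$, with values in a space of dimension $k$. By
(\ref{eq:source}) we can take $\eta=2D\lambda/M$ in
Corollary~\ref{cor:poincareT}, and the left side of (\ref{eq:poincareT}) is at
least $\lambda/2$. Hence
\begin{equation}\label{eq:Dfit}
D\ge\sqrt T/6000 .
\end{equation}
Inequality (\ref{eq:lower}) was used only after averaging over $x(g)$ and
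$x(g')$. Given $n,s,k$, choose
\[
T=\left\lfloor\min\Big\{\frac sk,\ \frac{\log n}{9\log^2(ek)}\Big\}\right\rfloor .
\]
If $T=0$, the claim follows from $D\ge1$. Otherwise $T$ is at least half of the
minimum. The vectors of $\mathcal X_{k,T}$ have length $M\le s$, and by
(\ref{eq:size}) there are at most $n$ of them. So (\ref{eq:Dfit}) proves the
claim.
\end{proof}

\subsection{Stable maps}

For a stable map most of the cells can play the role of unseen inputs, and
only a coarse net has to be included in the sample.

\begin{proof}[Proof of the lower bound in Theorem \ref{th:stable}]
Let $\varepsilon=1/(32\sqrt T)$, and let $\mathcal N$ be a maximal subset of
$\mathcal X_{k,T}$ with pairwise Hamming distances at least $\varepsilon M$.
Any $m+1$ of the vectors $a_j$ satisfy a nontrivial linear relation, which
excludes one sign pattern. Thus $\mathcal X_{k,T}$ has VC dimension at most
$m$, and Haussler's bound gives
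\begin{equation}\label{eq:netsize}
\log|\mathcal N|\le8m\log(eT)\le72\,T\log(ek)\log(eT).
\end{equation}

Let $\phi$ satisfy (\ref{eq:lower}) on $\mathcal N$ and (\ref{eq:upper}) on
$\mathcal X_{k,T}$, with $1\le D\le\sqrt T$. By maximality and
(\ref{eq:source}), any $x,y\in\mathcal X_{k,T}$ are within Tanimoto distance
$2\varepsilon$ of some $x_0,y_0\in\mathcal N$, respectively. Therefore
\[
\delta(\phi(x),\phi(y))\ge\lambda\,\delta(x_0,y_0)-4D\lambda\varepsilon
\ge\lambda\big(\delta(x,y)-8D\varepsilon\big)
\ge\lambda\Big(\delta(x,y)-\frac14\Big).
\]
The left side of (\ref{eq:poincareT}) is then at least $\lambda/4$. Taking
$\eta=2D\lambda/M$ as before, we get
\begin{equation}\label{eq:Dstable}
D\ge\sqrt T/12000 .
\end{equation}
This is also true if $D>\sqrt T$. Given $n,s,k$, choose
\[
T=\left\lfloor\min\Big\{\frac sk,\
\frac{\log n}{72\log(ek)\log(e\log n)}\Big\}\right\rfloor .
\]
Again we may assume $T\ge1$. Then $M\le s$, and since $T\le\log n$,
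(\ref{eq:netsize}) gives $|\mathcal N|\le n$. So (\ref{eq:Dstable}) proves the
claim.
\end{proof}

The points of $\mathcal N$ are well separated. By the Chernoff bound, sampling
$O(\sqrt T\log n)$ of their components preserves all distances within
$\mathcal N$ up to a constant factor. In this example, therefore, a logarithmic
dimension fits the sample, and it is stability that forces a polynomial one.

\begin{proof}[Proof of Corollary \ref{cor:dimension}]
Take $k=\lceil Cs/D^2\rceil$ with a large $C$. The assumptions give
$k\ge C\log^2n$, and $k\le s$ if $D_0$ is large. The stable map of
Section~\ref{sec:folding} then has distortion at most $D$.

Conversely, let $T=\lfloor(12000D)^2\rfloor+1$ and $k\le s/T$. Then $M\le s$
and $\log(ek)\le2\log s$. If $c$ is small enough, the first condition on $s$
and (\ref{eq:size}) give $|\mathcal X_{k,T}|\le n$. Likewise the second
condition and (\ref{eq:netsize}) give $|\mathcal N|\le n$. By (\ref{eq:Dfit})
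and (\ref{eq:Dstable}), respectively, the distortion in dimension $k$ exceeds
$D$. Hence the dimension must be larger than $s/T=\Omega(s/D^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SB} S.~Szedmak and E.~Bach.
On the generalization of Tanimoto-type kernels to real valued functions.
arXiv:2007.05943, 2020.

\bibitem{RH} D.~Rogers and M.~Hahn.
Extended-connectivity fingerprints.
{\em J. Chem. Inf. Model.}, 50:742--754, 2010.

\bibitem{Broder} A.~Z. Broder.
On the resemblance and containment of documents.
In {\em Compression and Complexity of Sequences}, 1997.

\bibitem{JL} W.~B. Johnson and J.~Lindenstrauss.
Extensions of Lipschitz mappings into a Hilbert space.
{\em Contemp. Math.}, 26:189--206, 1984.

\bibitem{LarsenNelson} K.~G. Larsen and J.~Nelson.
Optimality of the Johnson--Lindenstrauss lemma. In {\em FOCS}, 2017.

\bibitem{Jain} V.~Jain.
The sharp dimension bound in the Johnson--Lindenstrauss lemma.
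arXiv:2608.13782, 2026.

\bibitem{OpenAI} OpenAI.
Subpolynomial dimension reduction in $L_p$.
Preprint, \url{github.com/openai/math}, 2026.

\bibitem{CS} M.~Charikar and A.~Sahai.
Dimension reduction in the $\ell_1$ norm. In {\em FOCS}, 2002.

\bibitem{LMN} J.~R. Lee, M.~Mendel, and A.~Naor.
Metric structures in $L_1$: dimension, snowflakes, and average distortion.
{\em European J. Combin.}, 26:1180--1190, 2005.

\bibitem{Enflo} P.~Enflo.
On the nonexistence of uniform homeomorphisms between $L_p$-spaces.
{\em Ark. Mat.}, 8:103--105, 1969.

\bibitem{BC} B.~Brinkman and M.~Charikar.
On the impossibility of dimension reduction in $\ell_1$.
{\em J. ACM}, 52:766--788, 2005.

\bibitem{LeeNaor} J.~R. Lee and A.~Naor.
Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$.
{\em Geom. Funct. Anal.}, 14:745--747, 2004.

\bibitem{NPS} A.~Naor, G.~Pisier, and G.~Schechtman.
Impossibility of dimension reduction in the nuclear norm.
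In {\em SODA}, 2018. arXiv:1710.08896.

\bibitem{ACNN} A.~Andoni, M.~Charikar, O.~Neiman, and H.~L. Nguyen.
Near linear lower bound for dimension reduction in $\ell_1$.
In {\em FOCS}, 2011.

\bibitem{Charikar} M.~Charikar.
Similarity estimation techniques from rounding algorithms. In {\em STOC}, 2002.

\bibitem{MS} E.~Marczewski and H.~Steinhaus.
On a certain distance of sets and the corresponding distance of functions.
{\em Colloq. Math.}, 6:319--327, 1958.

\bibitem{CNR} A.~Chang, A.~Naor, and K.~Ren.
Random zero sets with local growth guarantees. arXiv:2410.21931.
Extended abstract in {\em STOC}, 2025.

\bibitem{FLM} T.~Figiel, J.~Lindenstrauss, and V.~D. Milman.
The dimension of almost spherical sections of convex bodies.
{\em Acta Math.}, 139:53--94, 1977.

\bibitem{John} F.~John.
Extremum problems with inequalities as subsidiary conditions.
In {\em Studies and Essays Presented to R.~Courant}, pages 187--204, 1948.

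\bibitem{DS} K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In {\em Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

\bibitem{Haussler} D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension.
{\em J. Combin. Theory Ser. A}, 69:217--232, 1995.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton.
Finding frequent items in data streams. In {\em ICALP}, 2002.

\bibitem{CT} E.~J. Cand\`es and T.~Tao.
Decoding by linear programming.
{\em IEEE Trans. Inform. Theory}, 51:4203--4215, 2005.

\bibitem{FJS} T.~Figiel, W.~B. Johnson, and G.~Schechtman.
Factorizations of natural embeddings of $\ell_p^n$ into $L_r$, I.
{\em Studia Math.}, 89:79--103, 1988.

\bibitem{Pisier} G.~Pisier.
Probabilistic methods in the geometry of Banach spaces.
In {\em Probability and Analysis}, Lecture Notes in Math. 1206, 1986.

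\bibitem{Ledoux} M.~Ledoux.
Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space.
{\em Bull. Sci. Math.}, 118:485--510, 1994.

\end{thebibliography}

\end{document}
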